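# ReLU Networks Need Not Be Overparameterized to Have a Favorable Loss Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most activation regions of an overparameterized two-layer ReLU network are known to contain no bad differentiable local minimum. We ask whether overparameterization is needed for this, and show that it is not when regions also record the signs of the output weights. For Gaussian inputs in dimension at least 6 and arbitrary labels, the regions with such a minimum occupy an expected fraction $O(m^{-1/10})$ of parameter space at width $m$, uniformly in the dimension and the number of data points. For arbitrary separated inputs we obtain bounds in which the sample size enters only logarithmically. By count, the fraction is exponentially small for underparameterized networks on any dataset in general position. The reason is that a typical region with a rank deficient Jacobian contains no critical point at all.

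## 1 Introduction

The training loss of a ReLU network usually has bad local minima (Yun et al., 2019), so a natural way to assess its landscape is to ask how common they are. A finite dataset divides parameter space into activation regions, on each of which the loss is smooth. Soudry & Hoffer (2017) and Karhadkar et al. (2023) showed, by volume or by count, that few of these regions contain a bad local minimum when the network is mildly overparameterized.

These results rest on an observation also used by Soudry & Carmon (2016): if the Jacobian of the outputs on $n$ data points has rank $n$, then a critical point has zero loss. A network with $m$ hidden units and $d$ inputs can only have this rank if $md\ge n$. However, the rank condition is only sufficient. This leaves a basic question: *do the rank deficient regions actually contain bad local minima, or does the favorable picture hold without overparameterization?*

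We show that it does hold. Our main object is a *rigid* neuron, one for which the network's outputs on the dataset determine the sign of its output weight. Each rigid neuron halves the number of sign patterns compatible with a critical point. Rank deficiency produces such neurons, because moving one neuron across one data point turns a linear dependence in the Jacobian into a certificate of rigidity.

### 1.1 Contributions

Throughout, a region is open and fixes both the activation pattern and the signs of the output weights. All upper bounds hold for every choice of labels.

- Theorem 4 treats arbitrary data in general position. If $md\le(1-\alpha)n$, at most a fraction $2^{-\lfloor\alpha m/48\rfloor}$ of the non-empty regions contain a critical point.
- Theorem 5 shows that for univariate data the fraction with a bad local minimum is $O(1/\min\{m,\log n\})$ at every width. Proposition 6 shows that recording the signs is essential here.
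- Theorem 8 treats inputs with angular separation $\delta$. The fraction by volume is $\tilde O(d/(\delta^2m))$ at every width. Up to an additive $\epsilon$, it is $\tilde O(1/(\delta^2m))$ at all but $1/\epsilon$ widths.
- Theorem 10 gives the bound $Cm^{-1/10}$ for Gaussian inputs with $d\ge6$, with no condition relating $m$, $d$ and $n$.

### 1.2 Relation to prior works

Karhadkar et al. (2023) treat non-empty regions by count when $d\ge n$, and for univariate data when $m\ge2n\log(n/\epsilon)$. Their volume bound for generic $\gamma$-anticoncentrated data requires $m\gtrsim\gamma^{-2}\log(d/\epsilon)+n/(\gamma d)$. Soudry & Hoffer (2017) take Gaussian inputs with roughly $\sqrt n\le d\le n$ and $md\ge n\log^4n$, and bound the volume of regions whose minima misclassify a constant fraction of the data. Lower bounds on the neural tangent kernel (Montanari & Zhong, 2022; Karhadkar et al., 2024) also need $md\ge n$. Where they apply, these rank arguments give faster decay than ours and cover all output signs simultaneously. Our results reach the regime in which every region is rank deficient.

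The closest observation is due to Liu (2020b). Building on an existence criterion for minima in a region (Liu, 2020a), he estimated their probability for univariate Gaussian data and found them to be rare in experiments, including underparameterized ones. Laurent & von Brecht (2018) showed that for the hinge loss, minima are either flat or non-differentiable. Our regions are the basins of Safran & Shamir (2016).

Among our tools, counting sign patterns goes back to Wendel (1962) and Cover (1965), and Lemma 2 is an exchangeability argument in the style of Gärtner & Welzl (2001).

## 2 Preliminaries

Let $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ have nonzero columns, with $d\ge2$, and let $y\in\mathbb R^n$. With $\sigma(t)=\max\{t,0\}$, the network and the loss are
$$F(W,v)=\sum_{i=1}^mv_i\,\sigma(X^Tw_i),\qquad L=\tfrac12\|F(W,v)-y\|^2 .$$
Biases are included by appending a constant coordinate to the inputs. The letters $c,C$ denote positive absolute constants.

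The hyperplanes $H_j=x_j^\perp$ divide $\mathbb R^d$ into open *chambers*. For a chamber $Q$ with activation pattern $a\in\{0,1\}^n$, define $M_Q:\mathbb R^n\to\mathbb R^d$ by
$$M_Qu=\sum_ja_ju_jx_j .$$
A *region* is a set $\{(W,v):w_i\in Q_i,\ s_iv_i>0\text{ for all }i\}$, given by chambers $Q_i$ and signs $s_i\in\{\pm1\}$. We sample regions with independent uniform signs and iid chambers. *By count*, each chamber is uniform. *By volume*, it is the chamber of a standard Gaussian vector.

Write $M_i=M_{Q_i}$ and $z_i=v_iw_i$. On a region, $F=Jz:=\sum_iM_i^Tz_i$, and the Jacobian of $F$ has the same image as $J$. The orthogonal complement of this image is
$$U_m=\bigcap_{i\le m}\ker M_i,\qquad \dim U_m\ge n-md .$$
A point of the region is critical exactly when $Jz=\hat y$, where $\hat y$ is the orthogonal projection of $y$ onto $\operatorname{im}J$. Such a point minimizes $L$ over the region. Note that $J$ and $\hat y$ do not depend on the signs.

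Let $b_{\rm count}(X,y)$ and $b_{\rm vol}(X,y)$ denote the probability, under the respective measure, that **$U_m\ne0$ and the region contains a critical point**. If $U_m=0$, every critical point has zero loss. Hence these quantities bound the fraction of regions with a *bad*, meaning non-global, local minimum.

For a subspace $U\subseteq\mathbb R^n$, call a chamber $Q$ *$U$-rigid* if $M_QU$ contains some $x_j$. Let $q(U)$ be the probability of this event. Neuron $i$ is *rigid* if $Q_i$ is $\bigcap_{l\ne i}\ker M_l$-rigid, that is, if for some $u$ and $j$,
$$M_iu=x_j,\qquad M_lu=0\quad(l\ne i).\tag{1}$$
Let $R_m$ be the number of rigid neurons in the network formed by the first $m$ chambers. Rigidity persists when other neurons are deleted or data points are added. Finally, put $\beta_k(r)=2^{-r}\sum_{l\le k}\binom rl$.

**Lemma 1.** Fix the chambers and $y$. Suppose that for $r$ neurons $i$, with associated indices $j(i)$, the equation $Jz=\hat y$ confines $(\langle x_{j(i)},z_i\rangle)_i$ to an affine subspace of dimension at most $k$. Then at most a fraction $\beta_k(r)$ of the sign vectors admit a critical point. In particular, this fraction is at most $2^{-R_m}$ and at most $\beta_d(R_{m-1})$.

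*Proof.* Given $Q_i$, the sign of $\langle x_{j(i)},z_i\rangle\neq0$ determines $s_i$. An affine subspace of dimension $k$ meets at most $\sum_{l\le k}\binom rl$ open orthants of $\mathbb R^r$, which proves the first claim. Under (1) we have $\langle x_j,z_i\rangle=\langle u,\hat y\rangle$, so we may take $k=0$. If (1) holds only among the first $m-1$ neurons, then $\langle x_j,z_i\rangle=\langle u,\hat y\rangle-\langle M_mu,z_m\rangle$, so we may take $k=d$. ∎

The next lemma converts the probability that one new neuron is rigid into control of $R_m$.

**Lemma 2.** Under either measure:

(a) $\mathbb E[2^{-R_m}q(U_m)]\le1/(m+1)$.

(b) $\mathbb E[\beta_d(R_{m-1})q(U_{m-1})]\le2(d+1)/m$.

(c) If $k\ge1$ and $q(U)\ge\kappa$ whenever $\dim U\ge n-(m+k-1)d$, then $\mathbb E\,2^{-R_m}\le(2k/(\kappa m))^k$.

*Proof.* Let $\phi\ge0$ be non-increasing, and add an independent neuron. Given the first $m$ neurons, it is rigid with probability $q(U_m)$. Since $R_m\ge R_{m+1}-1$, exchangeability gives
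$$\mathbb E[\phi(R_m)q(U_m)]\le\mathbb E\big[\phi(R_{m+1}-1)\mathbf 1\{m+1\text{ is rigid}\}\big]=\frac{\mathbb E[R_{m+1}\phi(R_{m+1}-1)]}{m+1}.\tag2$$
Part (a) follows from $r2^{1-r}\le1$.

For (b), $\beta_d(r)$ is the probability of at most $d$ heads in $r$ fair tosses. It is non-increasing, and $r\beta_d(r-1)\le\sum_{t\ge0}\beta_d(t)=2(d+1)$.

For (c), let $\phi_t(r)=\sup_{r'\ge r}t!\binom{r'}t2^{t-r'}$. Then $\phi_0(r)=2^{-r}$, $r\phi_t(r-1)\le\phi_{t+1}(r)$, and $\phi_k\le(2k)^k$. For $t<k$, (2) yields $\kappa m\,\mathbb E\phi_t(R_{m+t})\le\mathbb E\phi_{t+1}(R_{m+t+1})$. Iterating proves the claim. ∎

## 3 Shallow ReLU networks: counting regions with critical points

We say that $X$ is in *general position* if $n\ge d$ and any $d$ columns are linearly independent. By Lemma 2, our task is to show that rigid chambers are common. Write $p(U)=\mathbb P(M_QU=0)$.

**Lemma 3.** Let $X$ be in general position, and sample chambers uniformly.

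(a) If $n\ge3d$, then $q(U)\ge(\dim U-2d)/(6n)$.

(b) If $U\ne0$, then $q(U)\ge p(U)(d-1)/n$.

Part (a) shows that a larger rank deficiency makes rigidity more likely. This is what makes underparameterized networks tractable.

**Theorem 4.** Let $X$ be in general position and let $y$ be arbitrary.

(a) If $md\le(1-\alpha)n$ with $\alpha>0$, then $b_{\rm count}(X,y)\le2^{-\lfloor\alpha m/48\rfloor}$.

(b) For every $m$, $b_{\rm count}(X,y)\le2n/(m+1)$.

In case (a) every region is rank deficient, so the bound applies to all critical points, including global minima. The proofs are in Appendix A.

## 4 Shallow univariate ReLU networks: all widths

Theorem 4 leaves out the widths between roughly $n/d$ and a multiple of $n$. For univariate networks with biases we can fill this range. Let $x_j=(1,t_j)$ with $t_1<\dots<t_n$ and $n\ge2$.

**Theorem 5.** For univariate data, every $m$ and every $y$,
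$$b_{\rm count}(X,y)\le C/\min\{m,\log n\}.$$

The conclusion fails if the output signs may be chosen separately for each activation pattern.

**Proposition 6.** Let $m=\lfloor\lambda n\log n\rfloor$ with $\frac13<\lambda<\frac12$, and let $y$ be generic. As $n\to\infty$, a fraction $1-o(1)$ of the $(2n)^m$ non-empty activation patterns admit a bad differentiable local minimum for some choice of output signs.

Thus the width $2n\log(n/\epsilon)$ of Karhadkar et al. (2023, Theorem 10) is optimal up to a factor of 4 for a statement covering all signs at once. By Theorem 5, however, only a vanishing share of the signs is responsible in a typical pattern. The proofs are in Appendix B.

## 5 Volumes of regions with critical points

### 5.1 Separated input data

Call $X$ *$\delta$-separated*, for $0<\delta\le1$, if $\sin\angle(x_j,x_l)\ge\delta$ for all $j\ne l$. We make no genericity assumption. The $\gamma$-anticoncentration condition of Karhadkar et al. (2023) forces all angles to be at least $\pi\gamma$. It therefore implies separation of order $\gamma$ unless two inputs are nearly antipodal.

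Write $\zeta(U)=\mathbb P(U\cap\ker M_Q\ne0)$. The next lemma says that if a new neuron is likely to leave the Jacobian deficient, it also has a fair chance of being rigid.

**Lemma 7.** Let $X$ be $\delta$-separated, let $N\ge\max\{n,3\}$, and sample chambers by volume. Then every subspace $U$ satisfies
$$q(U)\ge\kappa\,\big(\zeta(U)-1/N\big),\qquad\kappa=c\,\delta^2/\log^2N .$$

To prove this, we rotate a neuron until it crosses the first data point involved in a surviving dependence. Separation keeps the second crossing at a distance, and in between the neuron is rigid.

**Theorem 8.** Let $X$ be $\delta$-separated and put $\theta_m=C\log^2(3nm)/(\delta^2m)$. For every $y$ and every $m$:

(a) $b_{\rm vol}(X,y)\le d\,\theta_m$.

(b) $b_{\rm vol}(X,y)\le\theta_m+\omega_m$. Here the numbers $\omega_m\ge0$ depend only on $X$, satisfy $\sum_m\omega_m\le1$, and vanish when $(m+1)d<n$.

(c) If $2md\le n$, then $b_{\rm vol}(X,y)\le2^{-\lfloor1/\theta_m\rfloor}$.

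For fixed $\delta$ and $\epsilon$, all widths beyond order $\log^2n$ therefore have $b_{\rm vol}\le2\epsilon$, with at most $1/\epsilon$ exceptions. The proofs are in Appendix C. Some dependence on $\delta$ is necessary.

**Example 9.** Take inputs $(1,-t),(1,0),(1,t)$ with $0<t<\frac12$, and $y=(0,1,0)$, which two neurons can fit exactly. With probability at least $1-mt-2(7/8)^m$, no neuron separates the inputs, and neurons of both signs are active on all three. The region then represents exactly the affine functions, so it contains a bad local minimum. Hence almost all regions by volume contain one when $1\ll m\ll1/\delta$.

### 5.2 Gaussian input data

For random inputs we can remove the exceptional widths and all dependence on $n$ and $d$.

**Theorem 10.** Let $x_1,\dots,x_n$ be iid standard Gaussian vectors in dimension $d\ge6$. For all $m$ and $n$,
$$\mathbb E_X\sup_yb_{\rm vol}(X,y)\le Cm^{-1/10}.$$

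For $m\ge d^2$ we use the bounds for separated data. For smaller widths we reveal the data one point at a time, and show that many signs are already constrained when the first dependence appears. The proof is in Appendix D.

## 6 Conclusion

We showed that the scarcity of bad differentiable local minima among regions does not rely on overparameterization. In the settings above, a typical region either has a full rank Jacobian or contains no critical point. In particular, this scarcity alone is not evidence that training succeeds, since a typical underparameterized region contains no global minimum either.

Three questions remain open. We do not treat minima on the boundaries of regions. We do not know whether the terms $\omega_m$ in Theorem 8 are necessary. By count, the widths between roughly $n/d$ and a multiple of $n$ are not covered when $d\ge3$.

## A Details on counting regions with critical points

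Write $H_T=\bigcap_{j\in T}H_j$.

*Proof of Lemma 3(a).* We use the standard device of counting cells by their lowest vertices (see Matoušek, 2002). Intersect the arrangement with a generic affine hyperplane. This gives a simple arrangement in dimension $d-1$ with $\binom n{d-1}$ vertices, whose cells correspond to distinct chambers. Fix a generic height function. Each vertex is the lowest point of exactly one cell and the highest point of exactly one cell. These two *extreme cells* lie on opposite sides of every hyperplane through the vertex.

Fix $T\subset[n]$ with $|T|=d-2$, and let $U'=\{u\in U:u|_T=0\}$. The line corresponding to $H_T$ crosses the remaining hyperplanes in some order $j_1,j_2,\dots$, which divides it into edges numbered $0,1,\dots$. All cells adjacent to edge $t$ have the same restriction $G_t$ of $M_Q$ to $U'$, and
$$G_tu-G_{t-1}u=\pm u_{j_t}x_{j_t}.$$
Call $t$ *good* if some $u\in\ker G_{t-1}$ has $u_{j_t}\ne0$. In that case every cell adjacent to edge $t$ is $U$-rigid, including one of the extreme cells of the $t$-th vertex.

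Suppose $u\in\ker G_0$ vanishes at $j_t$ for all good $t$. By induction, $u_{j_t}=0$ and $G_tu=0$ for every $t$, so $u=0$. Hence the number of good indices is at least $\dim\ker G_0\ge\dim U-2d$.

We may assume $\dim U>2d$. Each vertex lies on $d-1$ lines, and each cell is extreme for at most two vertices. The number of $U$-rigid chambers is therefore at least
$$\binom n{d-2}\frac{\dim U-2d}{2(d-1)}\ge\binom n{d-1}\frac{\dim U-2d}{2n}.$$
The total number of chambers is (Cover, 1965)
$$2\sum_{k<d}\binom{n-1}k=2\left[\binom n{d-1}+\binom n{d-3}+\cdots\right]\le\frac83\binom n{d-1},$$
where we used $n\ge3d$. Dividing proves the claim. ∎

*Proof of Lemma 3(b).* Take $0\ne u\in U$ with support $S$. If $|S|=1$, then $q(U)\ge\frac12\ge p(U)$. So assume $|S|\ge2$.

The vector $M_Qu$ is constant on each cell $D$ of the subarrangement indexed by $S$. Consider the cells on which it is zero. The hyperplanes outside $S$ cut the facets of these cells into pieces. The chamber just outside a piece contained in $H_j$ has $M_Qu=\pm u_jx_j$, so it is $U$-rigid. This chamber determines $j$, and hence the piece and the cell. It thus suffices to show that each $D$ has at least $(d-1)/n$ times as many boundary pieces as chambers.

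Let $K$ be either $D$ or the relative interior of one of its facets. By general position and the usual deletion–restriction induction, the number of pieces of $K$ equals the number of sets $T\subseteq[n]\setminus S$ with $H_T\cap K\ne\emptyset$. Let $f_k$ count such sets of size $k$ for $K=D$. Then $D$ contains $f_0+\dots+f_{d-1}$ chambers.

If $|T|\le d-2$ and $H_T$ meets $D$, then $D\cap H_T$ is a cell of an arrangement of $|S|$ distinct hyperplanes in $H_T$. It has a facet, so $H_T$ meets the relative interior of a facet of $D$. Thus $D$ has at least $f_0+\dots+f_{d-2}$ boundary pieces. Double counting inclusions gives $(d-1)f_{d-1}\le(n-d)f_{d-2}$, and the required ratio follows. ∎

*Proof of Theorem 4.* (a) Let $k=\lfloor\alpha m/48\rfloor$. We may assume $k\ge1$, so that $n\ge48d$. If $\dim U\ge n-(m+k-1)d$, then
$$\dim U-2d\ge\alpha n-2kd\ge\alpha n/2 .$$
By Lemma 3(a), Lemma 2(c) applies with $\kappa=\alpha/12$. Together with Lemma 1 it gives $b_{\rm count}\le\mathbb E\,2^{-R_m}\le2^{-k}$.

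(b) By Lemmas 1 and 3(b),
$$b_{\rm count}\le\mathbb E[2^{-R_m}\mathbf 1\{U_m\ne0\}]\le n\,\mathbb E[2^{-R_m}q(U_m)]+\mathbb E[1-p(U_m)].$$
The first term is at most $n/(m+1)$ by Lemma 2(a). The numbers $\mathbb E[1-p(U_t)]=\mathbb P(U_{t+1}\ne U_t)$, $t\ge0$, are non-increasing and sum to at most $n$. So the second term is also at most $n/(m+1)$. ∎

## B Details on univariate networks

There are $2n$ chambers. A uniform chamber has its breakpoint in a given gap $(t_j,t_{j+1})$ with probability $1/n$, and is active on all inputs with probability $1/(2n)$.

Fix $\lfloor n/3\rfloor$ disjoint triples of consecutive inputs, and let $Y$ count those whose two gaps contain no breakpoint. The linear dependence within such a triple belongs to $U_m$, so $\dim U_m\ge Y$. The events counted by $Y$ are pairwise negatively correlated, so Chebyshev's inequality gives
$$\mathbb P(Y<\mu/2)\le4/\mu,\qquad\mu=\mathbb EY=\lfloor n/3\rfloor(1-2/n)^m.\tag3$$

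*Proof of Theorem 5.* We may assume that $n$ is large. If $m\ge\frac18n\log n$, apply Theorem 4(b). Otherwise $\mu\ge\frac n4e^{-3m/n}\ge\frac14n^{5/8}$. When $Y\ge\mu/2$, Lemma 3(a) gives $q(U_m)\ge\mu/(24n)$. By (3) and Lemmas 1 and 2(a),
$$b_{\rm count}\le\frac4\mu+\frac{24n}{\mu m}\le16n^{-5/8}+\frac{96\,e^{3m/n}}m .$$
The last term is $O(1/m)$ if $m\le n$, and $O(n^{-5/8})$ otherwise. ∎

*Proof of Proposition 6.* Call a gap *empty*, *single* or *rich* if it contains zero, one or at least two breakpoints. With probability $1-o(1)$, the following hold.

1. Both end gaps are rich, and at least two neurons are active on all inputs. The relevant binomial counts have means of order $\log n$.
2. Any three consecutive gaps include a rich one. The failure probability is $O(n^{1-3\lambda}\log^3n)$.
3. $U_m\ne0$. This follows from (3), since $\mu\sim n^{1-2\lambda}/3$.

We show that such a pattern can represent $\hat y$. For $f\in\mathbb R^n$ and $1<j<n$, let $\Delta_jf$ be the change of slope at $t_j$ of the piecewise linear interpolant of $f$. These numbers determine $f$ up to an affine function.

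A neuron with breakpoint in $(t_j,t_{j+1})$ affects only $\Delta_j$ and $\Delta_{j+1}$, where defined. With its output sign free, it can contribute any two nonzero numbers of the same sign. A rich gap can therefore contribute any pair.

If both gaps at $t_j$ are empty, then $\Delta_j\hat y=0$. Otherwise $\Delta_j\hat y$ is a nonzero linear function of $y$, and so is nonzero for generic $y$. At each point adjacent to a single gap but to no rich gap, divide $\Delta_j\hat y$ equally among the adjacent single gaps. By properties 1 and 2, this prescribes at most one of the two contributions of each single gap, so it can be realized. The rich gaps then fix the remaining $\Delta_j$, and the everywhere active neurons fix the affine part.

The resulting point is a local minimum. By property 3 its loss is positive for generic $y$. It is bad because $m\ge n$ neurons can interpolate the data. ∎

## C Details on volumes for separated data

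*Proof of Lemma 7.* Put $\Lambda=\log N$.

**Step 1: the gap below a Gaussian maximum.** Let $\xi_j$ be at most $N$ nonzero vectors with $\|\xi_j-\xi_l\|\ge\delta\|\xi_j\|$ for $j\ne l$. Put $\rho=\max_j\|\xi_j\|$ and $h=10^{-4}\delta^2\rho\Lambda^{-3/2}$. For a standard Gaussian vector $g$, let $Z_j=\langle g,\xi_j\rangle$ and $Z=\max_jZ_j$. We claim that with probability at least $1/20$,
$$\rho\le Z\le3\rho\sqrt\Lambda\quad\text{and only one }Z_j\text{ exceeds }Z-h.\tag4$$

Let $\mathcal E$ be the event that $Z\ge\rho$ and $|Z_j|\le3\sqrt\Lambda\|\xi_j\|$ for all $j$. Then $\mathbb P(\mathcal E)\ge0.15-2N^{-7/2}\ge\frac1{10}$.

We use Gibbs weights $\lambda_j=e^{Z_j/h}/\sum_le^{Z_l/h}$, as is customary for Gaussian maxima (see Chatterjee, 2014). Gaussian integration by parts gives
$$\frac1{2h}\mathbb E\sum_{j,l}\lambda_j\lambda_l\|\xi_j-\xi_l\|^2=\mathbb E\sum_j\lambda_jZ_j\le\mathbb EZ\le\rho\sqrt{2\Lambda}.$$
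Hence $\Gamma=\sum_j\lambda_j(1-\lambda_j)\|\xi_j\|^2$ satisfies $\mathbb E\Gamma\le2h\rho\sqrt{2\Lambda}/\delta^2$.

The entropy of the weights is at most $\Lambda$, so on $\mathcal E$ we have $\sum_j\lambda_jZ_j\ge Z-h\Lambda\ge\rho/2$. By Cauchy–Schwarz, $\sum_j\lambda_j\|\xi_j\|^2\ge\rho^2/(36\Lambda)$ on $\mathcal E$. If in addition two of the $Z_j$ exceed $Z-h$, then every $\lambda_j\le\frac34$, so $\Gamma\ge\rho^2/(144\Lambda)$. By Markov's inequality this has probability at most $288\sqrt2\cdot10^{-4}<\frac1{20}$. This proves (4).

**Step 2: rotating a neuron.** Let $w,g$ be independent standard Gaussian vectors, and put $w(t)=w\cos t+g\sin t$. With probability at least $\zeta(U)-1/N$, the chamber $Q$ of $w$ has a nonzero vector $u\in U\cap\ker M_Q$, and $|\langle w,x_j\rangle|\le3\sqrt\Lambda\|x_j\|$ for all $j$. Fix such $w$ and $u$.

Apply Step 1 to $\xi_j=-x_j/\langle w,x_j\rangle$ for $j\in\operatorname{supp}u$. Separation gives the hypothesis, and $3\rho\sqrt\Lambda\ge1$. For $0<t<\pi$,
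$$\langle w(t),x_j\rangle=\langle w,x_j\rangle\,(\cot t-Z_j)\sin t .$$
Suppose (4) holds, and let $t_1=\operatorname{arccot}Z$ and $t_2=\operatorname{arccot}(Z-h)$. For $t\in(t_1,t_2)$, exactly one index $j\in\operatorname{supp}u$ has changed activation. Except at finitely many such times, $w(t)$ therefore lies in a chamber $Q'$ with $M_{Q'}u=\pm u_jx_j$, which is $U$-rigid.

We have $t_2-t_1\ge h/(1+Z^2)$ and $t_1\le\frac\pi2(1+Z^2)^{-1/2}$. Since $\sqrt{1+Z^2}\le6\rho\sqrt\Lambda$, it follows that
$$(t_2-t_1)/t_2\ge\eta:=c\,\delta^2/\Lambda^2 .$$

**Step 3: averaging over the circle.** Let $\mathcal T\subset\mathbb R/2\pi\mathbb Z$ be the set of times at which $w(t)$ lies in a $U$-rigid chamber. Let $\mathcal T^*$ be the set of left endpoints of arcs in which $\mathcal T$ has density at least $\eta$. The Hardy–Littlewood maximal inequality gives $|\mathcal T^*|\le3|\mathcal T|/\eta$. The process $w(t)$ is stationary, so Step 2 yields
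$$\frac{\zeta(U)-1/N}{20}\le\mathbb P(0\in\mathcal T^*)\le\frac3\eta\,\mathbb P(0\in\mathcal T)=\frac{3q(U)}\eta .\qquad∎$$

*Proof of Theorem 8.* Use Lemma 7 with $N=3nm$. We may assume $\kappa\le1$, and we choose $C$ so that $\theta_m=8/(\kappa m)$.

(a) By Lemmas 1 and 2(b),
$$b_{\rm vol}\le\mathbb E[\beta_d(R_{m-1})\zeta(U_{m-1})]\le\frac{2(d+1)}{\kappa m}+\frac1N\le d\,\theta_m .$$

(b) Let $\omega_m=\mathbb P(U_m\ne0,\ U_{m+1}=0)$. These events are disjoint for different $m$, and impossible when $(m+1)d<n$. The claim follows from Lemma 1 and the following consequence of Lemma 2(a):
$$\mathbb E[2^{-R_m}\mathbf 1\{U_{m+1}\ne0\}]=\mathbb E[2^{-R_m}\zeta(U_m)]\le\frac1{\kappa m}+\frac1N\le\theta_m.\tag5$$

(c) Let $k=\lfloor\kappa m/8\rfloor<m$, and assume $k\ge1$. A subspace of dimension at least $n-(m+k-1)d>d$ has $\zeta(U)=1$, and hence $q(U)\ge\kappa/2$. Lemma 2(c) gives $\mathbb E\,2^{-R_m}\le2^{-k}$. ∎

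## D Details on Gaussian inputs

*Proof of Theorem 10.* We may assume that $m$ exceeds a large absolute constant.

**Step 1: the case $m\ge d^2$.** Let $n'=\min\{n,(m+2)d\}$, and compute $\theta_m$ for the first $n'$ inputs. If $n'=n$, Theorem 8(a) gives $\sup_yb_{\rm vol}\le d\theta_m$. Otherwise the first $n'$ inputs always have $U_{m+1}\ne0$. Since adding data preserves rigidity, (5) and Lemma 1 give the same bound.

Two independent Gaussian vectors have $\sin\angle<\delta$ with probability at most $\delta^{d-1}$. Take $\delta=\frac12m^{-2.1/(d-1)}$. The first $n'\le3md$ inputs fail to be $\delta$-separated with probability at most $9d^22^{1-d}m^{-0.1}\le Cm^{-0.1}$. When they are separated,
$$d\theta_m\le Cd\,m^{4.2/(d-1)-1}\log^2m\le Cm^{-0.1}.$$
The last inequality is immediate for $6\le d\le15$, and follows from $d\le\sqrt m$ for larger $d$.

**Step 2: revealing the data.** From now on $m<d^2$, so $d$ is large as well. Normalize the rows $w_i$ of $W$ to unit length. By standard Gaussian estimates, with probability $1-O(1/m)$,
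$$|\langle w_i,w_l\rangle|\le\nu:=4\sqrt{(\log d)/d}\quad(i\ne l),\qquad\|W\|^2\le C(1+m/d).$$
Fix such a $W$. Let $a(x)\in\{0,1\}^m$ be the vector of activations at input $x$, and let $\mu$ be its law for Gaussian $x$.

The rows of $J$ are $a(x_j)\otimes x_j$. Extend the data to an infinite iid sequence, let $V_t$ be the span of the first $t$ rows, and define the increasing subspaces
$$K_t=\{a\in\mathbb R^m:a\otimes x\in V_t\text{ for all }x\in\mathbb R^d\}.$$
For $a\notin K_t$, the set $\{x:a\otimes x\in V_t\}$ is a proper subspace. Hence, almost surely, row $t+1$ lies in $V_t$ exactly when $a(x_{t+1})\in K_t$. Let $\tau\le md+1$ be the index of the first row in the span of its predecessors. Then $U_m\ne0$ exactly when $\tau\le n$.

For $a\in K_n$, the equation $Jz=\hat y$ determines $\sum_ia_i\langle x_1,z_i\rangle$. If $\dim K_n>3m/4$, Lemma 1 and Hoeffding's inequality therefore bound the fraction of signs with a critical point by $e^{-m/8}$, for every $y$. It remains to bound $\mathbb E[2^{-R_m}\mathbf 1_{\mathcal D}]$, where
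$$\mathcal D=\{\tau\le n,\ \dim K_{\tau-1}\le3m/4\}.$$

**Step 3: the case $C_0\log d\le m<d^2$.** We show that
$$\mu(K)\le e^{-c\min\{m,d\}}\quad\text{for every subspace }K\text{ with }\dim K\le3m/4,\tag6$$
by concentration of the distance to a subspace, as in Tao & Vu (2006).

We have $\mathbb E[a_ia_l]=\frac14+\frac1{2\pi}\arcsin\langle w_i,w_l\rangle$. The arcsine series has nonnegative coefficients, and entrywise powers of $WW^T$ are positive semidefinite. The fifth power has unit diagonal and off-diagonal absolute row sums at most $d^2\nu^5\le\frac12$. Thus $\mathbb E[aa^T]\succeq cI$, and $\mathbb E\operatorname{dist}(a,K)^2\ge cm/4$. Since $\operatorname{dist}(a,K)\le\sqrt m$, we obtain $\mathbb E\operatorname{dist}(a,K)\ge c_1\sqrt m$ for an absolute constant $c_1>0$.

Let $\varepsilon=c_1^2/16$, and define
$$\tilde a_i=\min\{1,\sigma(\langle w_i,x\rangle)/\varepsilon\},\qquad\psi_i=\sigma(1-|\langle w_i,x\rangle|/\varepsilon).$$
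Then $|a_i-\tilde a_i|\le\psi_i$ and $\mathbb E\|\psi\|\le\sqrt{\varepsilon m}$. The function $f(x)=\operatorname{dist}(\tilde a,K)-\|\psi\|$ is $2\|W\|/\varepsilon$-Lipschitz, has mean at least $c_1\sqrt m/2$, and is nonpositive when $a(x)\in K$. Gaussian concentration now gives (6).

For a sufficiently large absolute constant $C_0$, it follows that
$$\mathbb P(\mathcal D)\le(md+1)e^{-c\min\{m,d\}}\le C/m .$$

**Step 4: the case $m<C_0\log d$.** Here $\|WW^T-I\|\le m\nu$. Comparing Gaussian densities, each pattern has probability within a factor $\big(\frac{1+m\nu}{1-m\nu}\big)^{m/2}$ of $2^{-m}$. Since $d$ is large, any two patterns have probabilities within a factor of 2.

Let $R(t)$ count the neurons that are rigid for the first $t$ inputs, and put $r=\lceil\log_2m\rceil\le m/8$. Suppose $\dim K_t\le3m/4$ and $R(t)<r$. At least $m/4$ coordinate vectors $e_i$ are linearly independent modulo $K_t$. Among their indices, let $I$ be those of the neurons not yet rigid, so that $|I|\ge m/8$.

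Flipping bit $i\in I$ of a pattern $a\in K_t$ gives a pattern $a\pm e_i$. By independence modulo $K_t$, distinct pairs $(a,i)$ give distinct patterns. If $a(x_{t+1})$ is one of them, then $e_i\otimes x_{t+1}\in V_{t+1}$, which is exactly condition (1) for neuron $i$. Consequently,
$$\mathbb P\big(R(t+1)>R(t)\mid x_1,\dots,x_t\big)\ge\frac m{16}\,\mu(K_t).$$

The non-decreasing sequence $R(t)$ can increase from a value below $r$ at most $r$ times. Summing over $t$ gives
$$\mathbb P(\mathcal D,\ R_m<r)\le\sum_{t<n}\mathbb E\big[\mu(K_t)\mathbf 1\{\dim K_t\le3m/4,\ R(t)<r\}\big]\le\frac{16r}m .$$
Hence $\mathbb E[2^{-R_m}\mathbf 1_{\mathcal D}]\le16r/m+2^{-r}\le C(\log m)/m$. Together with Steps 1–3, this proves the theorem. ∎
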